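# Misspecified Distribution Regression: Minimax Rates and Optimal Bag Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

In distribution regression, each input is a probability distribution that the learner sees only through a bag of sample points. A basic question is how large the bags must be. For misspecified models, whose regression function lies outside the reproducing kernel Hilbert space, the published results give only sufficient conditions, and they ask for more points per bag than there are bags. We determine the minimax risk up to constant factors, as a function of the number of bags $n$ and the bag size $N$, for arbitrary decay of the approximation error and growth of the effective dimension. The result covers the set kernel for every $N\ge2$, and the Gaussian, Cauchy and inverse multiquadric kernels on mean embeddings for $N\gtrsim\log n$.

For smoothness $c\in(0,1)$ and capacity exponent $p\in(0,1]$, the rate is
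$$n^{-\frac{c}{c+p}}+(nN)^{-\frac{c}{1+\max\{c,p\}}}+(nN^2)^{-\frac c2}.$$
Its three phases are governed by the numbers of bags, of points, and of within-bag pairs. Bags of size $n^{(1-\min\{c,p\})/(c+p)}$ are necessary and sufficient to learn as fast as with exactly observed distributions. Our estimator minimizes a product of residuals computed from two halves of each bag.

## 1 Introduction

Many learning tasks attach one label to a whole population, such as the cells of a patient, the voters of a district, or the words of a document. Distribution regression treats each population as a probability distribution and learns a map from distributions to labels (Póczos et al., 2013; Szabó et al., 2016).

The data are sampled in two stages. First, pairs $(x_i,y_i)$, $i\in[n]$, are drawn from an unknown law $\rho$, where $x_i$ is a distribution and $y_i$ is a bounded label. Second, a bag of $N$ points is drawn from each $x_i$. The learner sees the bags and the labels, and estimates $f^\star(x)=\mathbb E[y\mid x]$ in squared $L^2(\rho)$ norm. In the idealized *one-stage* problem, it sees the $x_i$ themselves.

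Kernel methods fit functions $f_w(x)=\langle w,\Phi(x)\rangle$, where $\Phi$ is a feature map on distributions. Let $T=\mathbb E[\Phi(x)\otimes\Phi(x)]$. The difficulty of the problem is described by the *approximation error* and the *effective dimension*,
$$
\mathcal A(\lambda)=\min_w\big\{\|f^\star-f_w\|_\rho^2+\lambda\|w\|^2\big\},\qquad \mathcal N(\lambda)=\operatorname{tr}\big(T(T+\lambda)^{-1}\big).
$$
The model is *misspecified* if $f^\star$ is not of the form $f_w$. The usual assumptions in this case give $\mathcal A(\lambda)\lesssim\lambda^c$ with $0<c<1$, and $\mathcal N(\lambda)\lesssim\lambda^{-p}$ with $0<p\le1$. Misspecification makes small bags especially costly: good approximations of $f^\star$ have large norm, and a large norm amplifies the sampling noise in each bag.

Szabó et al. (2016) asked for the exact trade-off imposed by two-stage sampling, and Mücke (2021) asked how many points per bag are needed to match one-stage learning. Table 1 shows their answers for misspecified models. Both give sufficient conditions only. Neither gives a lower bound that depends on $N$, and when $c+p<1$ the rate obtained is suboptimal however large the bags are. This leaves open the question: what is the minimax risk of misspecified distribution regression with $n$ bags of size $N$?

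| | Range | Risk | Bag size |
|---|---|---|---|
| Szabó et al. (2016) | $p=1$ | $n^{-2c/(c+4)}$ | $n^{2(c+2)/(c+4)}$ suffices |
| Mücke (2021) | $c+p>1$ | $n^{-c/(c+p)}$ | $n^{(2+p)/(c+p)}$ suffices |
| Mücke (2021) | $c+p\le1$ | $n^{-c}$ | $n^{3-c}$ suffices |
| **This work** | all $c<1$, $p\le1$ | $n^{-c/(c+p)}$ | $n^{(1-\min\{c,p\})/(c+p)}$ is necessary and sufficient |

*Table 1. Guarantees under misspecification. Logarithms are omitted from the earlier results, which hold for all Lipschitz feature maps. Ours concern the set kernel and smooth radial kernels and hide no logarithms.*

### 1.1 Main Results

Suppose that $\mathcal A(\lambda)\le a(\lambda)$ and $\mathcal N(\lambda)\lesssim d(\lambda)$, where the functions $a$ and $d$ need not be powers of $\lambda$. We show that the minimax risk is of order $a(\lambda_\star)$, where $\lambda_\star$ solves
$$
\Big(\frac1{a(\lambda)}+\frac1{N\lambda}\Big)\Big(d(\lambda)+\frac1{N\lambda}\Big)=n. \tag{1}
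$$
Without the terms $1/(N\lambda)$, this is the familiar balance $a(\lambda)=d(\lambda)/n$ between bias and variance. The entire effect of the second stage is to add $1/(N\lambda)$ to each factor. The upper bound holds for any bounded kernel on the points. The lower bound holds for Gaussian, Laplace and Matérn kernels on Euclidean space, among others.

For $a(\lambda)=\lambda^c$ and $d(\lambda)=\lambda^{-p}$, equation (1) gives three phases. Put
$$N_1=n^{\frac{1-c\vee p}{2(c\vee p)}},\qquad N_2=n^{\frac{1-c\wedge p}{c+p}},$$
so that $N_1\le N_2$.

| Bag size | Minimax risk | Limiting resource |
|---|---|---|
| $N\le N_1$ | $(nN^2)^{-c/2}$ | within-bag pairs |
| $N_1\le N\le N_2$ | $(nN)^{-c/(1+c\vee p)}$ | points |
| $N\ge N_2$ | $n^{-c/(c+p)}$ | bags |

For example, when $c=1/2$ and $p=1$, the bag size required for the one-stage rate falls from about $n^2$ to $n^{1/3}$, and no estimator can use bags of smaller order.

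### 1.2 Algorithmic and Analytical Ideas

Our estimator computes two independent estimates, or *replicas*, of $\Phi(x_i)$ from the two halves of each bag. It minimizes the average product of the two residuals over a ball, which removes the bias of the plug-in squared loss.

We analyze this minimizer only on the training inputs. To pass to a new input, we randomize the labels to two values and add the new input to the training set with a guessed label. The guess is correct with probability at least $1/4$, so the risk is at most four times the in-sample error. No concentration of covariance operators is needed, and the argument therefore covers the range $c+p\le1$.

The lower bound uses one family of instances for each of the four terms in the expansion of (1). Two families hide the dependence of the label on the input. In the other two, the correlation between the label and every statistic of the bag is the same for all instances. What they hide is the law of the inputs, which is needed to convert those correlations into a regression function. These two families produce the terms $(nN)^{-c/(1+p)}$ and $(nN^2)^{-c/2}$.

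### 1.3 Notation and Organization

We write $\vee$ and $\wedge$ for maximum and minimum, taken before sums and differences. The norms of $L^2(\rho)$ and of Hilbert–Schmidt operators are $\|\cdot\|_\rho$ and $\|\cdot\|_{\rm HS}$. Constants in $\lesssim$ and $\asymp$ depend only on the mixing measure $\nu$ and the constant $Q$ of Section 3, and on $c,p$ where these appear.

Section 2 discusses related work and Section 3 states the model. Sections 4 and 5 give the upper and lower bounds, Section 6 gives applications, and Section 7 treats radial kernels. Sections 8 and 9 contain the main proofs, and Section 10 concludes. The remaining proofs are in the appendix.

## 2 Related Work

**Distribution regression.** Szabó et al. (2016) analyzed ridge regression on empirical mean embeddings, with the set kernel (Gärtner et al., 2002) and radial kernels (Christmann and Steinwart, 2010) as the main examples. For well-specified models, Fang et al. (2020) removed a logarithm from their bag size, and Bachoc et al. (2023) reduced it polynomially for the Gaussian kernel. For misspecified models, the closest work is Mücke (2021), who studies stochastic gradient descent. Her exponents $r,\nu$ correspond to our $c/2,p$. All these methods substitute the empirical distribution of a bag for the true one. Yan and Yao (2026) establish minimax phase transitions in a related model, functional linear regression with discretely observed curves.

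**One-stage kernel regression.** The rate $n^{-c/(c+p)}$ goes back to Caponnetto and De Vito (2007) and, under misspecification, to Steinwart et al. (2009) and Lin et al. (2020). With bounded labels, predictors that add the test input to the design admit guarantees without further assumptions on the features (Vovk, 2001; Azoury and Warmuth, 2001; Forster and Warmuth, 2002; Jézéquel et al., 2019). Our guessed label is in this tradition and uses the exchangeability argument of Haussler et al. (1994). We claim no novelty for the one-stage rate.

**Independent replicas.** Niu et al. (2024) multiply two independent local averages to estimate a subspace shared by many regression tasks, and their lower bound also has a term governed by within-task pairs. We use the same splitting device, which also appears in Kong et al. (2020). Cesa-Bianchi et al. (2011) use several noisy copies of an input to estimate gradients and kernel features without bias. Loh and Wainwright (2012) minimize a bias-corrected nonconvex loss under a norm constraint. Our replicas for radial kernels use the sample-split Taylor expansion of Koltchinskii and Li (2023).

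## 3 Model and Assumptions

**Assumption 3.1 (Two-stage sampling).** The pairs $(x_i,y_i)$ are i.i.d. from $\rho$, and $|y_i|\le1$. Given these pairs, all sample points are independent, and the $N$ points of bag $i$ have law $x_i$.

Let $k$ be a *base kernel* on the points, with a measurable feature map $\varphi$ into a separable Hilbert space $H$ and $\|\varphi\|\le1$. The mean embedding of $x$ is $\mu_x=\int\varphi\,dx$.

**Assumption 3.2 (Kernel on distributions).** The kernel $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$ is either the *set kernel* $\langle\mu_x,\mu_{x'}\rangle$ or a *smooth radial kernel*
$$
K(x,x')=\int e^{-s\|\mu_x-\mu_{x'}\|^2/2}\,\nu(ds).
$$
Here $\nu$ is a probability measure on $(0,\infty)$ with $\int e^{\gamma s}\nu(ds)<\infty$ for some $\gamma>0$.

Point masses, exponential laws and gamma laws give the Gaussian, Cauchy and inverse multiquadric kernels. In all cases $\|\Phi\|\le1$.

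**Assumption 3.3 (Approximation and capacity).** For a fixed constant $Q\ge4$ and all $\lambda\in(0,1]$, we have $\mathcal A(\lambda)\le a(\lambda)$ and $\mathcal N(\lambda)\le Q\,d(\lambda)$. The functions $a$ and $d$ satisfy:

1. $a:(0,1]\to(0,1]$ is nondecreasing, and $a(\lambda)/\lambda$ is nonincreasing;
2. $d:(0,1]\to[1,\infty)$ is nonincreasing, $\lambda d(\lambda)$ is nondecreasing, and $d(1)=1$.

These shape conditions lose no generality, since $\mathcal A$ and $1\vee\mathcal N$ satisfy them for every $\rho$ with $f^\star\ne0$. They imply that $a$ and $d$ are continuous. The choice $d(\lambda)=1/\lambda$ imposes no capacity restriction.

Let $\mathcal P(a,d)$ be the set of laws that satisfy these assumptions. The minimax risk is
$$
\mathfrak M_{n,N}=\inf_{\hat f}\sup_{\rho\in\mathcal P(a,d)}\mathbb E\big(\hat f(x)-f^\star(x)\big)^2,
$$
where $x$ is a fresh input and $\hat f$ may be randomized. As in the works in Table 1, the predictor is evaluated on the test distribution itself. Section 6.2 treats finite test bags.

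**Definition 3.1 (Critical scale).** Let $\Psi(\lambda)$ be the left side of (1), that is,
$$
\Psi(\lambda)=\frac{d(\lambda)}{a(\lambda)}+\frac1{N\lambda a(\lambda)}+\frac{d(\lambda)}{N\lambda}+\frac1{N^2\lambda^2}. \tag{2}
$$
If $\Psi(1)\ge n$, set $\lambda_\star=1$. Otherwise let $\lambda_\star\in(0,1)$ be the solution of $\Psi(\lambda)=n$.

The solution exists and is unique, because $\Psi$ is continuous, strictly decreasing and unbounded near zero.

## 4 Estimator and Risk Upper Bound

### 4.1 The Estimator

#### 4.1.1 Limitations of the Plug-in Loss

Consider the set kernel, and let $\hat\mu$ be the average of $\varphi$ over a bag. Then
$$
\mathbb E\big(y-\langle w,\hat\mu\rangle\big)^2=\mathbb E\big(y-f_w(x)\big)^2+\frac1N\langle w,\Gamma w\rangle,
$$
where $\Gamma$ is the average within-bag covariance of $\varphi$. The plug-in loss thus carries an unknown penalty as large as $\|w\|^2/N$. Accuracy $a(\lambda)$ can require $\|w\|^2\asymp a(\lambda)/\lambda$, so the penalty can exceed the target accuracy once $\lambda\ll1/N$. The scale $\lambda_\star$ can be smaller than $1/N$ by a factor of $\sqrt n$.

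#### 4.1.2 A Warm-up: The Set Kernel

Let $U$ and $V$ be the averages of $\varphi$ over two disjoint halves of a bag. Given $(x,y)$, they are independent with mean $\mu_x$. Hence
$$
\mathbb E\big[(y-\langle w,U\rangle)(y-\langle w,V\rangle)\big]=\mathbb E\big(y-f_w(x)\big)^2,
$$
and the penalty disappears. The next definition records what we need from $U$ and $V$ for a general kernel.

**Definition 4.1 (Replicas).** A $(v,\delta)$-*replica* is a function $U$ of $\lfloor N/2\rfloor$ independent points from $x$, with values in the feature space, such that for every $x$,
$$\mathbb E\|U-\mathbb EU\|^2\le v,\qquad\|\mathbb EU-\Phi(x)\|^2\le\delta.$$

For the set kernel and $N\ge2$, the half-bag average is a $(3/N,0)$-replica.

#### 4.1.3 The General Estimator

Fix a radius $B$. To predict at a distribution $x$, proceed as follows.

1. Independently replace each label $y_i$ by $\tilde y_i\in\{-2,2\}$, with $\mathbb P(\tilde y_i=2\mid y_i)=\frac12+\frac{y_i}4$. This preserves its mean.
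2. Draw a bag of $N$ points from $x$. Give it the index $n+1$ and the label $\tilde y_{n+1}=2$.
3. Compute replicas $U_i,V_i$ from disjoint halves of each bag. With $\ell=n+1$, find
$$
\hat w\in\arg\min_{\|w\|\le B}\widehat R(w),\qquad \widehat R(w)=\frac1\ell\sum_{i=1}^{\ell}\big(\tilde y_i-\langle w,U_i\rangle\big)\big(\tilde y_i-\langle w,V_i\rangle\big). \tag{3}
$$
4. Return $\hat f(x)=\langle\hat w,\Phi(x)\rangle$.

To make the procedure symmetric in the bags, we shuffle them uniformly and then break ties by a fixed measurable rule. Problem (3) may be restricted to the span of the $2\ell$ replicas. It is then a trust-region problem, which can be solved to global optimality efficiently even though it is nonconvex (Moré and Sorensen, 1983).

### 4.2 Risk Upper Bound

The first result makes no approximation or capacity assumption.

**Theorem 4.1.** *Suppose Assumption 3.1 holds and the estimator uses $(v,\delta)$-replicas. For every $B>0$ and every $\lambda>0$ with $\lambda\ge\delta$,*
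$$
\mathbb E\big(\hat f(x)-f^\star(x)\big)^2\le C\bigg[\inf_{\|w\|\le B}\|f^\star-f_w\|_\rho^2+\lambda B^2+\frac{(1+B^2v)(1+\mathcal N(\lambda))}{n}+B\sqrt{\frac vn}+\frac{B^2v}{\sqrt n}\bigg], \tag{4}
$$
*where $C$ is an absolute constant.*

Taking $B^2=a(\lambda_\star)/\lambda_\star$ gives the upper half of the main result.

**Theorem 4.2.** *For the set kernel, any base kernel, and all $n\ge1$ and $N\ge2$, we have $\mathfrak M_{n,N}\lesssim a(\lambda_\star)$.*

The estimator is refitted for each test input. This is unnecessary unless $\lambda_\star$ is very small.

**Proposition 4.1.** *In the setting of Theorem 4.2 or Theorem 7.1 below, suppose that $\lambda_\star<1$ and $n\lambda_\star\ge20\log(e/\lambda_\star)$. Let $\hat w$ solve (3) on the $n$ training bags alone, with $B^2=a(\lambda_\star)/\lambda_\star$. Then $\mathbb E\|f_{\hat w}-f^\star\|_\rho^2\lesssim a(\lambda_\star)$.*

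In the polynomial case with $c+p>1$, this condition holds for all large $n$.

## 5 Minimax Lower Bound

A lower bound involving $d$ requires a base kernel that is rich enough to realize that effective dimension.

**Assumption 5.1 (Base kernel).** We have $k(u,u)=1$ for all $u$. For every $J$ and $\epsilon>0$, there are $J$ points with $|k(u,u')|\le\epsilon$ for all distinct $u,u'$ among them.

This holds for every normalized translation-invariant kernel on Euclidean space that vanishes at infinity. It also holds for the kernel $\mathbf 1\{u=u'\}$ on a countably infinite vocabulary.

**Theorem 5.1.** *Under Assumptions 3.2 and 5.1, for all $n,N\ge1$,*
$$\mathfrak M_{n,N}\gtrsim a(\lambda_\star).$$
*Moreover, $\mathfrak M_{n,1}\gtrsim a(1)$ for every $n$.*

The second statement shows that the condition $N\ge2$ in Theorem 4.2 cannot be dropped.

We now specialize the matching bounds. Let $L$ be the integral operator of $K$ on $L^2(\rho)$.

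**Corollary 5.1.** *Suppose Assumption 5.1 holds. Let $N\ge2$ for the set kernel, or $N\ge C_\nu\log(en)$ for a smooth radial kernel, with $C_\nu$ as in Theorem 7.1. If $a(\lambda)=\lambda^c$ and $d(\lambda)=\lambda^{-p}$ with $0<c<1$ and $0<p\le1$, then*
$$
\mathfrak M_{n,N}\asymp n^{-\frac c{c+p}}+(nN)^{-\frac c{1+c\vee p}}+(nN^2)^{-\frac c2}. \tag{5}
$$
*The same rate holds if the condition $\mathcal A(\lambda)\le\lambda^c$ is replaced by the source condition $f^\star=L^{c/2}g$ with $\|g\|_\rho\le1$.*

The source condition is the one used by Szabó et al. (2016) and Mücke (2021), so (5) applies to the classes in Table 1.

**Example 5.1.** Under the same conditions on the kernels and on $N$, solving (1) gives the following rates.

- For $a(\lambda)=1\wedge B^2\lambda$ with $B\ge1$, and $d(\lambda)=1/\lambda$, the minimax risk is of order $1\wedge\big(B/\sqrt n+B^2/\sqrt{nN}\big)$. For functions of norm $B$ and arbitrary inputs, the two terms balance at bag size $B^2$.
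- For $1/a(\lambda)=d(\lambda)=\log(e/\lambda)$, it is of order $n^{-1/2}+1/\log(enN)$. The rate $n^{-1/2}$ then requires bags of size exponential in $\sqrt n$.

## 6 Applications

### 6.1 Choosing the Bag Size

Comparing the terms of (5) answers two design questions.

**Corollary 6.1.** *In the setting of Corollary 5.1:*

1. *The one-stage rate $n^{-c/(c+p)}$ is attainable if and only if $N\gtrsim n^{(1-c\wedge p)/(c+p)}$.*
2. *For a fixed total number of points $S=nN$, the best risk is of order $S^{-c/(1+c\vee p)}$. It is attained if and only if*
$$S^{\frac{1-c\vee p}{1+c\vee p}}\lesssim N\lesssim S^{\frac{1-c\wedge p}{1+c\vee p}}.$$

**Proof.** The second term of (5) is at most the first exactly when $N\ge N_2$. The third is at most the second exactly when $N\ge N_1$, and $N_1\le N_2$. This proves the first claim. For the second, write the three terms as $(N/S)^{c/(c+p)}$, $S^{-c/(1+c\vee p)}$ and $(SN)^{-c/2}$, and compare the outer two with the middle one. ∎

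Thus, when $p<1$, spending the budget on as many bags as possible loses a polynomial factor, even if labels cost nothing.

### 6.2 Predicting from a Finite Test Bag

**Corollary 6.2.** *Consider the set kernel under Assumption 5.1, with $N\ge2$. If the test distribution is seen only through $M\ge2N$ independent points, the minimax risk is of order $a(\lambda_\star\vee M^{-1})$.*

In the polynomial case, this adds $M^{-c}$ to (5). A predictor trained on many bags of two points can therefore make full use of much larger test bags. The proof is in Appendix B.

## 7 Extension to Radial Kernels

For a radial kernel, $\Phi(x)$ is nonlinear in $\mu_x$, and applying $\Phi$ to a half-bag leaves a bias. We remove almost all of it with a Taylor expansion.

Let $W$ be an isonormal Gaussian process on $H$, so that $W$ is linear and $W(h)\sim N(0,\|h\|^2)$. We use the feature map
$$\Phi(x)=\exp\big(\mathrm i\sqrt s\,W(\mu_x)\big),$$
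viewed as a function of $s\sim\nu$ and $W$. The feature space consists of the complex square-integrable functions of $(s,W)$, with the real inner product $\operatorname{Re}\mathbb E[g\,\overline{g'}]$. This feature map reproduces $K$.

Let $b=\lfloor N/4\rfloor$, and fix a degree $1\le D\le b$ and a cutoff $s_0$. Let $\hat\mu_0$ be the average of $\varphi$ over the first $b$ points of a half-bag. For each $r\le D$, form $r$ disjoint blocks of size $\lfloor b/r\rfloor$ from the next $b$ points, with averages $\hat\mu_{r,1},\dots,\hat\mu_{r,r}$. Define
$$
U=\mathbf 1\{s\le s_0\}\,e^{\mathrm i\sqrt sW(\hat\mu_0)}\sum_{r=0}^D\frac{(\mathrm i\sqrt s)^r}{r!}\prod_{q=1}^rW(\hat\mu_{r,q}-\hat\mu_0). \tag{6}
$$

**Lemma 7.1.** *There is an absolute constant $C_0$ such that, for $N\ge4$ and $s_0=b/(4C_0)$, formula (6) defines a $(v,\delta)$-replica with $v\lesssim1/N$ and $\delta=4^{-D}+\nu\big((s_0,\infty)\big)$.*

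The proof is in Appendix A. With $D=b$, the bias is exponentially small in $N$, and we obtain the same bound as for the set kernel.

**Theorem 7.1.** *For every smooth radial kernel there is a constant $C_\nu$ such that, for any base kernel, $\mathfrak M_{n,N}\lesssim a(\lambda_\star)$ whenever $N\ge C_\nu\log(en)$.*

## 8 Proof of the Upper Bounds in Theorems 4.1, 4.2 and 7.1

We first bound the error on the training inputs. Write $\operatorname{av}$ for the average over $i\in[\ell]$.

**Lemma 8.1.** *Let $\ell\ge n$. Let $\hat w$ solve (3) on $\ell$ bags drawn as in Assumption 3.1, with all labels randomized as in step 1. If $\lambda>0$ and $\lambda\ge\delta$, then $\mathbb E\operatorname{av}\big(f_{\hat w}(x_i)-f^\star(x_i)\big)^2$ is at most an absolute constant times the bracket in (4).*

**Proof.** Condition on $x_1,\dots,x_\ell$, and define
$$
\bar\Phi_i=\mathbb EU_i,\quad \xi_i=U_i-\bar\Phi_i,\quad \xi_i'=V_i-\bar\Phi_i,\quad \zeta_i=\xi_i+\xi'_i,\quad \varepsilon_i=\tilde y_i-f^\star(x_i).
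$$
The variables $\varepsilon_i,\xi_i,\xi_i'$ are all independent and centered. They satisfy $\mathbb E\varepsilon_i^2\le4$ and $\mathbb E\|\xi_i\|^2,\mathbb E\|\xi'_i\|^2\le v$. Put $r_i(w)=f^\star(x_i)-\langle w,\bar\Phi_i\rangle$ and $\mathcal E(w)=\operatorname{av}r_i(w)^2$. Then
$$
\widehat R(w)=\operatorname{av}\Big[(r_i(w)+\varepsilon_i)^2-(r_i(w)+\varepsilon_i)\langle w,\zeta_i\rangle+\langle w,\xi_i\rangle\langle w,\xi'_i\rangle\Big].
$$

Fix a deterministic $w_0$ with $\|w_0\|\le B$, and let $\Delta=\hat w-w_0$. Rearranging $\widehat R(\hat w)\le\widehat R(w_0)$ gives
$$
\begin{aligned}
\mathcal E(\hat w)\le{}&\mathcal E(w_0)+2\operatorname{av}\big[\varepsilon_i\langle\Delta,\bar\Phi_i\rangle\big]-\operatorname{av}\big[\langle\Delta,\bar\Phi_i\rangle\langle\hat w,\zeta_i\rangle\big]+\operatorname{av}\big[(r_i(w_0)+\varepsilon_i)\langle\Delta,\zeta_i\rangle\big]\\
&+\operatorname{av}\big[\langle w_0,\xi_i\rangle\langle w_0,\xi_i'\rangle-\langle\hat w,\xi_i\rangle\langle\hat w,\xi_i'\rangle\big].
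\end{aligned} \tag{7}
$$

Let $\bar T=\operatorname{av}\bar\Phi_i\otimes\bar\Phi_i$ and $\psi_i=(\bar T+\lambda)^{-1/2}\bar\Phi_i$. Set $\bar d=\operatorname{av}\|\psi_i\|^2=\operatorname{tr}\big(\bar T(\bar T+\lambda)^{-1}\big)$. The four random terms in (7) are controlled by four averages of independent centered vectors:
$$
\begin{aligned}
G_1&=\|\operatorname{av}\varepsilon_i\psi_i\|, &\mathbb EG_1^2&\le4\bar d/\ell,\\
G_2&=\|\operatorname{av}\psi_i\otimes\zeta_i\|_{\rm HS}, &\mathbb EG_2^2&\le2v\bar d/\ell,\\
G_3&=\|\operatorname{av}(r_i(w_0)+\varepsilon_i)\zeta_i\|,\quad &\mathbb EG_3^2&\le2v(\mathcal E(w_0)+4)/\ell,\\
G_4&=\|\operatorname{av}\xi_i\otimes\xi'_i\|_{\rm HS}, &\mathbb EG_4^2&\le v^2/\ell.
\end{aligned}
$$
With $\tilde\Delta=(\bar T+\lambda)^{1/2}\Delta$, we have $\langle\Delta,\bar\Phi_i\rangle=\langle\tilde\Delta,\psi_i\rangle$. So (7) and Cauchy–Schwarz give
$$
\mathcal E(\hat w)\le\mathcal E(w_0)+\|\tilde\Delta\|(2G_1+BG_2)+2BG_3+2B^2G_4.
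$$
Since $\langle\Delta,\bar\Phi_i\rangle=r_i(w_0)-r_i(\hat w)$, we also have $\|\tilde\Delta\|^2\le2\mathcal E(\hat w)+2\mathcal E(w_0)+4\lambda B^2$. The inequality $st\le s^2/4+t^2$ now yields
$$
\tfrac12\mathcal E(\hat w)\le\tfrac32\mathcal E(w_0)+\lambda B^2+8G_1^2+2B^2G_2^2+2BG_3+2B^2G_4.
$$
Note that $2B\,\mathbb EG_3\le\mathcal E(w_0)+2B^2v/\ell+6B\sqrt{v/\ell}$. Taking conditional expectations, we get
$$
\mathbb E\,\mathcal E(\hat w)\lesssim\mathcal E(w_0)+\lambda B^2+\frac{(1+B^2v)\bar d}{\ell}+B\sqrt{\frac v\ell}+\frac{B^2v}{\sqrt\ell}. \tag{8}
$$

It remains to average over the inputs. For any Hilbert–Schmidt operator $A$, completing the square shows that
$$
\|A\|_{\rm HS}^2+\lambda^{-1}\operatorname{av}\|(I-A)\bar\Phi_i\|^2=\lambda^{-1}\operatorname{tr}\big(A(\bar T+\lambda)A^*-2A\bar T+\bar T\big)\ge\bar d.
$$
Choose $A=T(T+\lambda)^{-1}$. Then $\|I-A\|\le1$ and $\|A\|^2_{\rm HS}+\lambda^{-1}\mathbb E\|(I-A)\Phi(x)\|^2=\mathcal N(\lambda)$. Since $\|\bar\Phi_i-\Phi(x_i)\|^2\le\delta\le\lambda$, it follows that $\mathbb E\bar d\le2\mathcal N(\lambda)+2$.

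Finally, for $\|w\|\le B$, the residuals $r_i(w)$ and $f^\star(x_i)-f_w(x_i)$ differ by at most $B\sqrt\lambda$. Hence
$$
\mathbb E\,\mathcal E(w_0)\le2\|f^\star-f_{w_0}\|_\rho^2+2\lambda B^2,\qquad \operatorname{av}\big(f_{\hat w}(x_i)-f^\star(x_i)\big)^2\le2\mathcal E(\hat w)+2\lambda B^2.
$$
Combine these bounds with (8) and take the infimum over $w_0$. ∎

**Proof of Theorem 4.1.** Write $(x_{n+1},y_{n+1})$ for the test pair. Let $w^\circ$ be computed exactly as $\hat w$ is, except that the last bag carries the randomized version $\tilde y^\circ$ of its true label.

Given all other randomness, the event $\tilde y^\circ=2$ has probability at least $1/4$. On this event $w^\circ=\hat w$. Therefore
$$
\mathbb E\big(f_{\hat w}(x_{n+1})-f^\star(x_{n+1})\big)^2\le4\,\mathbb E\big(f_{w^\circ}(x_{n+1})-f^\star(x_{n+1})\big)^2=4\,\mathbb E\operatorname{av}\big(f_{w^\circ}(x_i)-f^\star(x_i)\big)^2.
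$$
The equality holds because $w^\circ$ is computed symmetrically from $n+1$ i.i.d. labelled bags. Lemma 8.1 bounds the right side. ∎

**Proof of Theorems 4.2 and 7.1.** If $\lambda_\star=1$, predict zero. Since $\|f_w\|_\rho\le\|w\|$, the risk is $\|f^\star\|_\rho^2\le2\mathcal A(1)\le2a(1)$.

Otherwise, take any $\lambda\in[\lambda_\star,1]$. Each term of (2) is then at most $n$. In particular, $\lambda\ge1/(N\sqrt n)$.

For the set kernel we have replicas with $v\le3/N$ and $\delta=0$. For a radial kernel, Lemma 7.1 with $D=b$ gives $v\lesssim1/N$ and $\delta\le C'e^{-N/C'}$, where $C'$ depends only on $\nu$. If $N\ge C_\nu\log(en)$ with $C_\nu$ large enough, then $\delta\le1/(N\sqrt n)\le\lambda$.

Write $a=a(\lambda)$ and $d=d(\lambda)$, and set $B^2=a/\lambda$. The minimizer in the definition of $\mathcal A(\lambda)$ has norm at most $B$ and squared error at most $a$. By Theorem 4.1, the risk is at most a constant times
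$$
a\bigg[1+\frac{d}{na}+\frac{d}{nN\lambda}+\frac1{\sqrt{nN\lambda a}}+\frac1{\sqrt{nN^2\lambda^2}}\bigg]\le5a. \tag{9}
$$
Taking $\lambda=\lambda_\star$ completes the proof. ∎

## 9 Proof of the Lower Bound in Theorem 5.1

We use Assouad's method with the squared Hellinger distance $\mathrm{Hel}^2(q,q')=\int(\sqrt q-\sqrt{q'})^2$. It is subadditive over products, does not increase under randomization, and satisfies $\mathrm{TV}\le\mathrm{Hel}$ (see Tsybakov, 2009, Chapter 2). We also use the elementary bounds
$$
\frac12\int\frac{(q-q')^2}{q+q'}\le\mathrm{Hel}^2(q,q')\le\int\frac{(q-q')^2}{q+q'}, \tag{10}
$$
with the convention $0/0=0$.

**Step 1: Constructing four families of instances.** Let $\nu_1=1\vee\int s\,\nu(ds)$ for a radial kernel, and $\nu_1=1$ for the set kernel. For a scale $\lambda\in(0,1]$ and a small constant $\kappa\le1/8$, put
$$
J=\lfloor d(\lambda)\rfloor,\qquad\eta=\sqrt\lambda,\qquad\tau=\sqrt{J\lambda/\nu_1},\qquad\alpha=\kappa\sqrt{a(\lambda)}.
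$$
Then $J\ge d(\lambda)/2$ and $\tau\le1$. Given distinct points $u_+,u_-,u_0,u_1,\dots,u_J$, write $[u]$ for the point mass at $u$. For $j\in[J]$ and $t\in\{-\eta,0,\eta\}$, define the input
$$
x_{j,t}=\frac{1-\tau}2[u_0]+\frac\tau2[u_j]+\frac{1+t}4[u_+]+\frac{1-t}4[u_-].
$$
In every instance, $j$ is uniform on $[J]$, and the label $y\in\{\pm1\}$ has conditional mean $f^\star(x_{j,t})$. The instances are indexed by signs as follows.

| Family | Index | Law of $t$ given $j$ | $f^\star(x_{j,t})$ |
|---|---|---|---|
| 1 | $\sigma\in\{\pm1\}^J$ | $\mathbb P(\pm\eta)=\frac12$ | $\alpha\sigma_j$ |
| 2 | $\sigma\in\{\pm1\}$ | $\mathbb P(\pm\eta)=\frac12$ | $\alpha\sigma t/\eta$ |
| 3 | $\sigma\in\{\pm1\}^J$ | $\mathbb P(\pm\eta)=\frac12\pm\frac{\sigma_j}4$ | $\alpha(t/\eta-\sigma_j/2)$ |
| 4 | $\sigma=+1$ | $\mathbb P(\pm\eta)=\frac12$ | $\alpha t/\eta$ |
| 4 | $\sigma=-1$ | $\mathbb P(\pm\eta)=\frac14,\ \mathbb P(0)=\frac12$ | $2\alpha t/\eta$ |

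In Family 3, the learner must find the mean of $t$ in each of $J$ groups. In Family 4, it must find the variance of $t$. The following lemma, proved in Appendix A, shows that all instances are admissible.

**Lemma 9.1.** *There is $\kappa\in(0,1/8]$, depending only on $\nu$ and absolute for the set kernel, with the following property. For every $\lambda\in(0,1]$, the points can be chosen so that every instance above lies in $\mathcal P(a,d)$. Moreover, $\|f^\star\|_\rho^2\le a(\lambda)$, and $f^\star=f_w$ on the support for some $w$ with $\lambda\|w\|^2\le a(\lambda)$.*

**Step 2: Reduction to testing.** Call two instances of a family *adjacent* if they differ in one sign. Suppose that, in some family, the laws of one labelled bag under adjacent instances satisfy
$$\mathrm{Hel}^2\le\frac1{4n}. \tag{11}$$
Then the corresponding laws of the whole training set are within total variation $1/2$.

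Fix $j$. The value $f^\star(x_{j,\eta})$ is determined by one sign, and flipping that sign changes it by at least $\alpha$. Any test between the two adjacent instances has average error probability at least $1/4$. Hence, for uniformly random signs,
$$\mathbb E\big(\hat f(x_{j,\eta})-f^\star(x_{j,\eta})\big)^2\ge\frac{\alpha^2}4\cdot\frac14.$$
Each $x_{j,\eta}$ has mass at least $1/(4J)$ in every instance. Summing over $j$ shows that (11) implies
$$\mathfrak M_{n,N}\ge\frac{\alpha^2}{64}=\frac{\kappa^2a(\lambda)}{64}. \tag{12}$$

**Step 3: Bounding the Hellinger distances.** Let $Z\in\{\pm1\}^N$ have independent coordinates of mean $t$. A bag from $x_{j,t}$ can be generated from $(j,Z)$ without knowing $t$. Its $l$-th point is $u_{Z_l}$ with probability $1/2$, and is otherwise drawn from $(1-\tau)[u_0]+\tau[u_j]$. It therefore suffices to compare the laws of $(j,Z,y)$.

Let $\mathbb E_0$ denote expectation under uniform signs. The density of $Z$ is $\Lambda_t(z)=\prod_l(1+tz_l)$. Define its even and odd parts
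$$\Lambda_{\rm e}=\tfrac12(\Lambda_\eta+\Lambda_{-\eta}),\qquad\Lambda_{\rm o}=\tfrac12(\Lambda_\eta-\Lambda_{-\eta}),$$
so that $|\Lambda_{\rm o}|\le\Lambda_{\rm e}$. By (10) and subadditivity,
$$
\mathbb E_0\big[\Lambda_{\rm o}^2/\Lambda_{\rm e}\big]\le\mathrm{Hel}^2(\Lambda_\eta,\Lambda_{-\eta})\le2N\big(1-\sqrt{1-\eta^2}\big)\le2N\lambda. \tag{13}
$$
The multilinear monomials in $z$ are orthonormal. So, if $N\lambda\le1$,
$$
\mathbb E_0(\Lambda_{\rm e}-1)^2=\sum_{r\ge2\text{ even}}\binom Nr\lambda^r\le N(N-1)\lambda^2\sum_{r\ge2\text{ even}}\frac1{r!}\le N(N-1)\lambda^2. \tag{14}
$$

Given $j$, the density of $(Z,y)$ with respect to uniform signs is
$$q(z,y)=\sum_t\mathbb P(t\mid j)\big(1+yf^\star(x_{j,t})\big)\Lambda_t(z).$$
Write $q_\pm$ for this density when the relevant sign is $\pm1$. In Families 1 and 3, adjacent instances differ on one value of $j$, which contributes a factor $1/J$. We apply the upper bound in (10) to each family.

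- *Family 1.* Here $q_\pm=(1\pm\alpha y)\Lambda_{\rm e}$, so $\mathrm{Hel}^2\le2\alpha^2/J$.
- *Family 2.* Here $q_\pm=\Lambda_{\rm e}\pm\alpha y\Lambda_{\rm o}$, so (13) gives $\mathrm{Hel}^2\le4\alpha^2N\lambda$.
- *Family 3.* The product $\mathbb P(t\mid j)f^\star(x_{j,t})$ equals $3\alpha t/(8\eta)$ for both signs. Hence $q_\pm=\Lambda_{\rm e}\pm\frac12\Lambda_{\rm o}+\frac34\alpha y\Lambda_{\rm o}$. Since $q_+-q_-=\Lambda_{\rm o}$ and $q_++q_-\ge\Lambda_{\rm e}$, (13) gives $\mathrm{Hel}^2\le2N\lambda/J$.
- *Family 4.* Here $q_+=\Lambda_{\rm e}+\alpha y\Lambda_{\rm o}$ and $q_-=\frac12(1+\Lambda_{\rm e})+\alpha y\Lambda_{\rm o}\ge\frac12$. If $N\lambda\le1$, then (14) gives $\mathrm{Hel}^2\le N(N-1)\lambda^2/2$.

**Step 4: Choosing the scale.** Since $\Psi(\lambda_\star)\ge n$, one of the four terms in (2) is at least $n/4$ at $\lambda_\star$. Take $\lambda=\lambda_\star/64$. Passing from $\lambda_\star$ to $\lambda$ does not decrease the first two terms, and it multiplies each of the last two by at least $64$. So one of the following cases holds.

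1. $d(\lambda)/a(\lambda)\ge n/4$. Then Family 1 has $\mathrm{Hel}^2\le4\kappa^2a(\lambda)/d(\lambda)\le16\kappa^2/n$.
2. $1/(N\lambda a(\lambda))\ge n/4$. Then Family 2 has $\mathrm{Hel}^2\le16\kappa^2/n$.
3. $d(\lambda)/(N\lambda)\ge16n$. Then Family 3 has $\mathrm{Hel}^2\le4N\lambda/d(\lambda)\le1/(4n)$.
4. $1/(N\lambda)^2\ge16n$. Then $N\lambda\le1$, and Family 4 has $\mathrm{Hel}^2\le1/(32n)$.

As $\kappa\le1/8$, condition (11) holds in each case. Since $a(\lambda)\ge a(\lambda_\star)/64$, the first claim follows from (12).

For $N=1$, take $\lambda=1$. The two instances of Family 4 then generate identically distributed data, and (12) gives the second claim. ∎

## 10 Conclusion and Future Directions

Equation (1) determines the minimax risk of misspecified distribution regression for the set kernel and smooth radial kernels, for arbitrary approximation and capacity bounds. It yields the bag size needed for the one-stage rate and the best division of a sampling budget into bags of equal size.

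Several questions remain. Our radius $B$ is tuned using $a$ and $d$, and we have not determined the cost of adapting to them. For radial kernels, the bounds are matched only when $N\gtrsim\log n$. Finally, Assumption 5.1 excludes continuous base kernels on compact domains. The upper bound still holds there, but the geometry of the base kernel may permit faster rates.

## Appendix A: Proofs of the Lemmas

### A.1 Proof of Lemma 7.1

Write $\mu=\mu_x$. We have $\mathbb E\|\hat\mu_0-\mu\|^2\le1/b$, and changing one point changes $\|\hat\mu_0-\mu\|$ by at most $2/b$. The bounded differences inequality gives
$$\mathbb P\big(\|\hat\mu_0-\mu\|\ge(1+z)/\sqrt b\big)\le e^{-z^2/2}.$$
Hence $\mathbb E\|\hat\mu_0-\mu\|^{2r}\le(Cr/b)^r$ for all $r\ge1$, with $C$ absolute.

Given $\hat\mu_0$, the vectors $h_q=\hat\mu_{r,q}-\hat\mu_0$, $q\le r$, are independent with mean $\mu-\hat\mu_0$. Each block has at least $b/(2r)$ points. By Minkowski's inequality,
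$$
\mathbb E\prod_{q\le r}\|h_q\|^2\le\mathbb E\Big(\frac{2r}b+\|\hat\mu_0-\mu\|^2\Big)^r\le\Big(\frac{(C+2)r}b\Big)^r.
$$
For fixed $h_1,\dots,h_r$, Hölder's inequality and the Gaussian moment formula give
$$\mathbb E_W\prod_{q\le r}W(h_q)^2\le(2r)^r\prod_{q\le r}\|h_q\|^2. \tag{15}$$
Since $r!\ge(r/e)^r$, the $r$-th summand of (6) has second moment at most $(C_0s/b)^r$ for fixed $s$, where $C_0=2e^2(C+2)$.

*Variance.* For $s\le s_0$ we have $C_0s/b\le1/4$. So the summands with $r\ge1$ have total $L^2$ norm at most $2\sqrt{C_0s/b}$. The term with $r=0$ differs from $e^{\mathrm i\sqrt sW(\mu)}$ by at most $\sqrt s\,|W(\hat\mu_0-\mu)|$, whose second moment is at most $s/b$. Therefore
$$
\mathbb E\|U-\mathbb EU\|^2\le\mathbb E\big\|U-\mathbf 1\{s\le s_0\}\Phi(x)\big\|^2\le\frac{(1+2\sqrt{C_0})^2}{b}\int s\,\nu(ds)\lesssim\frac1N.
$$

*Bias.* By (15), the map $(h_1,\dots,h_r)\mapsto\prod_qW(h_q)$ is bounded and multilinear. Averaging over the blocks therefore replaces the product in (6) by $W(\mu-\hat\mu_0)^r$. The sum in (6) becomes the Taylor polynomial of degree $D$ of $e^{\mathrm iz}$, evaluated at $z=\sqrt s\,W(\mu-\hat\mu_0)$.

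The remainder has modulus at most $|z|^{D+1}/(D+1)!$. By the moment bounds above, its second moment is at most $(C_0s/b)^{D+1}\le4^{-D}$ for $s\le s_0$. For $s>s_0$, we have $U=0$ and $|\Phi(x)|=1$. Jensen's inequality over $\hat\mu_0$ gives $\|\mathbb EU-\Phi(x)\|^2\le4^{-D}+\nu((s_0,\infty))$. ∎

### A.2 Proof of Lemma 9.1

First suppose that the features $e_+,e_-,e_0,\dots,e_J$ of the chosen points are orthonormal. The embedding of $x_{j,t}$ is
$$
\mu_{j,t}=\bar\mu+\frac\tau2e_j+\frac t4(e_+-e_-),\qquad\bar\mu=\frac{1-\tau}2e_0+\frac14(e_++e_-).
$$

*Norm of the regression function.* Every instance has $f^\star(x_{j,t})=\theta t/\eta+\beta_j$, with $|\theta|\le2\alpha$ and $|\beta_j|\le\alpha$. Also $|f^\star|\le2\alpha\le1/4$, so the label laws are valid and $\|f^\star\|_\rho^2\le a(\lambda)$. The vector
$$h=\frac{2\theta}\eta(e_+-e_-)+\frac2\tau\sum_{j=1}^J\beta_je_j$$
satisfies
$$\langle h,\bar\mu\rangle=0,\qquad\langle h,\mu_{j,t}\rangle=f^\star(x_{j,t}),\qquad\lambda\|h\|^2\le(32+4\nu_1)\alpha^2.$$
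For the set kernel, take $w=h$.

For a radial kernel, consider the element $g=\mathrm i\,(s\wedge1)s^{-1/2}\,W(h)\,e^{\mathrm i\sqrt sW(\bar\mu)}$ of the feature space. Its norm is at most $\|h\|$. Gaussian integration by parts gives
$$
\langle g,\Phi(x)\rangle=\chi\big(\|\mu_x-\bar\mu\|^2\big)\,\langle h,\mu_x-\bar\mu\rangle,\qquad\chi(z)=\int(s\wedge1)e^{-sz/2}\,\nu(ds).
$$
For $t=\pm\eta$, the squared distance $\|\mu_{j,t}-\bar\mu\|^2$ equals the constant $z_0=\tau^2/4+\eta^2/8\le1$. The value $t=0$ occurs only in Family 4, where both $f^\star(x_{j,0})$ and $\langle h,\mu_{j,0}-\bar\mu\rangle$ vanish. Thus $w=g/\chi(z_0)$ represents $f^\star$ on the support, and $\|w\|\le\|h\|/\chi(1)$.

In both cases, a small enough $\kappa$ gives $\lambda\|w\|^2\le a(\lambda)/2$.

*Effective dimension.* On the support,
$$K(x_{j,t},x_{j',t'})=K_0(t,t')+\mathbf 1\{j=j'\}K_1(t,t').$$
For the set kernel, $K_0=\|\bar\mu\|^2+tt'/8$ and $K_1=\tau^2/4$. For a radial kernel,
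$$
K_0=\int e^{-s\tau^2/4}e^{-s(t-t')^2/16}\,\nu(ds),\qquad K_1=\int\big(1-e^{-s\tau^2/4}\big)e^{-s(t-t')^2/16}\,\nu(ds).
$$
Both parts are positive semidefinite. So $L=L_0+L_1$, where $L_0\succeq0$ has rank at most $3$ and $L_1\succeq0$ has trace at most $\nu_1\tau^2/4=J\lambda/4$. The operators $L$ and $T$ have the same nonzero eigenvalues. For $\lambda'\in[\lambda,1]$, it follows that
$$
\mathcal N(\lambda')\le\operatorname{tr}\big(L_0(L_0+\lambda')^{-1}\big)+\frac{\operatorname{tr}L_1}{\lambda'}\le3+\frac{\lambda d(\lambda)}{4\lambda'}\le\frac{13}4d(\lambda').
$$

*General base kernels.* By Assumption 5.1, the Gram matrix of the $J+3$ points can be made arbitrarily close to the identity. There are finitely many instances, each with finite support, and the quantities just bounded vary continuously:

- For the set kernel, $f^\star(x)=\int h\,dx$, with prescribed values of $h$ at the $J+3$ points. The least squared norm of such an $h$ is a quadratic form in the inverse Gram matrix of the points.
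- For a radial kernel, the least squared norm of an interpolant of $f^\star$ is a quadratic form in the inverse Gram matrix of $K$ on the support. This matrix is invertible in the orthonormal case, because the embeddings are distinct and Gaussian kernels are strictly positive definite.
- The function $\mathcal N$ converges uniformly on $[\lambda,1]$.

We can therefore choose the points so that $\lambda\|w\|^2\le a(\lambda)$, and $\mathcal N(\lambda')\le4d(\lambda')$ on $[\lambda,1]$.

*Membership in $\mathcal P(a,d)$.* The support has at most $3J$ inputs. For $\lambda'\le\lambda$, this gives $\mathcal N(\lambda')\le3J\le3d(\lambda')$, and we also have
$$\mathcal A(\lambda')\le\lambda'\|w\|^2\le\lambda'a(\lambda)/\lambda\le a(\lambda').$$
For $\lambda'\ge\lambda$, we have $\mathcal A(\lambda')\le\|f^\star\|_\rho^2\le a(\lambda)\le a(\lambda')$. ∎

## Appendix B: Proofs of the Remaining Results

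### B.1 Proof of Proposition 4.1

We use the following form of the matrix Bernstein inequality (Tropp, 2015, Theorem 7.7.1). Let $X_i$ be independent centered symmetric matrices with $\lambda_{\max}(X_i)\le\beta$ and $\sum_i\mathbb EX_i^2\preceq\Sigma$. For $z\ge\|\Sigma\|^{1/2}+\beta/3$,
$$
\mathbb P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge z\Big)\le\frac{4\operatorname{tr}\Sigma}{\|\Sigma\|}\exp\Big(-\frac{z^2/2}{\|\Sigma\|+\beta z/3}\Big).
$$

Write $\lambda=\lambda_\star$ and $\hat T=n^{-1}\sum_i\Phi(x_i)\otimes\Phi(x_i)$. Suppose first that the feature space has finite dimension, and take
$$X_i=n^{-1}(T+\lambda)^{-1/2}\big(T-\Phi(x_i)\otimes\Phi(x_i)\big)(T+\lambda)^{-1/2}.$$
We may use $\beta=1/n$, and $\sum_i\mathbb EX_i^2\preceq(n\lambda)^{-1}T(T+\lambda)^{-1}$. Obtain $\Sigma$ by raising the top eigenvalue of this last matrix to $(n\lambda)^{-1}$. Then $\operatorname{tr}\Sigma/\|\Sigma\|\le2/\lambda$. The choice $z=1/2$ is allowed because $n\lambda\ge20$. It shows that $T\preceq2\hat T+\lambda$ fails with probability at most $(8/\lambda)e^{-n\lambda/10}\le2\lambda$. This bound is free of the dimension, so it extends to the whole feature space through an increasing sequence of finite-dimensional subspaces.

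Let $w_0$ attain $\mathcal A(\lambda)$, and let $\Delta=\hat w-w_0$, so that $\|\Delta\|^2\le4a(\lambda)/\lambda$. Lemma 8.1 and (9) give $\mathbb E\langle\Delta,\hat T\Delta\rangle\lesssim a(\lambda)$. Splitting on the event above,
$$
\mathbb E\|f_\Delta\|_\rho^2\le2\,\mathbb E\langle\Delta,\hat T\Delta\rangle+4a(\lambda)+2\lambda\cdot\frac{4a(\lambda)}\lambda\lesssim a(\lambda).
$$
Since $\|f_{w_0}-f^\star\|_\rho^2\le a(\lambda)$, the claim follows. ∎

### B.2 Proof of Corollary 5.1

The four terms of (2) equal $n$ at the scales
$$n^{-1/(c+p)},\qquad(nN)^{-1/(1+c)},\qquad(nN)^{-1/(1+p)},\qquad(nN^2)^{-1/2}.$$
Each term is a power of $\lambda$, so $\lambda_\star$ is within a constant factor of the largest of these scales. Theorems 4.2, 5.1 and 7.1 give (5).

The source condition implies $\mathcal A(\lambda)=\lambda\langle f^\star,(L+\lambda)^{-1}f^\star\rangle_\rho\le\lambda^c$, so the upper bound applies to the source class. For the lower bound, consider an instance from Section 9 at scale $\lambda$. Since $f^\star=f_w$, we have $\|L^{-1/2}f^\star\|_\rho\le\|w\|$. Hölder's inequality in the eigenbasis of $L$ and Lemma 9.1 give
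$$
\|L^{-c/2}f^\star\|_\rho^2\le\|f^\star\|_\rho^{2(1-c)}\|w\|^{2c}\le\lambda^{c(1-c)}\lambda^{(c-1)c}=1.
$$
Thus every instance satisfies the source condition. ∎

### B.3 Proof of Corollary 6.2

For the upper bound, predict zero if $\lambda_\star=1$. Otherwise set $\lambda=\lambda_\star\vee M^{-1}$ and $B^2=a(\lambda)/\lambda$. Use $N$ test points as the extra bag in step 2. In step 4, replace $\mu_x$ by the average of $\varphi$ over the remaining $M-N\ge M/2$ test points. Given $\hat w$ and $x$, this adds a centered error of variance at most $2B^2/M\le2a(\lambda)$. By (9), the risk is $O(a(\lambda))$.

For the lower bound, a predictor based on a test bag is a randomized function of $x$, so Theorem 5.1 gives the term $a(\lambda_\star)$. Next take Family 2 with $\sigma=+1$ and $\lambda=1/(8M)$. The test value $t=\pm\eta$ is independent of the training data. By (13) with $M$ in place of $N$, the laws of the test bag under its two values are within total variation $1/2$. These values give $f^\star=\pm\alpha$, so the risk is at least $\alpha^2/4\gtrsim a(1/M)$. ∎
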